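\documentclass[10pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\makeatletter
\def\@biblabel#1{#1.}
\makeatother

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]

\theoremstyle{remark}
\newtheorem{defin}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\Dq}{D_{q,\omega}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}

\begin{document}

\title{A Short Proof of the Hahn Quantum Euler--Lagrange Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the Hahn quantum Euler--Lagrange equation of Malinowska and Torres
from Fermat's rule in one real variable and one telescoping sum. No
differentiation under the integral sign, integration by parts, or fundamental
lemma is used. The equation is obtained on the whole $q,\omega$-interval when
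neither endpoint is an iterate of the other under $t\mapsto qt+\omega$, and the
two partial derivatives of the $C^1$ Lagrangian, taken along the extremizer, are
continuous at the fixed point of this map. If one endpoint is an iterate of the
other, then the statement as originally printed is false, and we determine
exactly the points where the equation is necessary. The isoperimetric problem is
treated in the same way.
\end{abstract}

% ---------------------------------------------------

\section{Introduction}

Hahn's difference operator $\Dq$ \cite{Hahn} is the difference quotient between
the points $t$ and $\sigma(t)=qt+\omega$. At the fixed point $\omega_0$ of
$\sigma$ it is an ordinary derivative. Its inverse, the Jackson--N\"orlund
integral, was constructed in \cite{Aldwoah,Annaby}. Following earlier work on
N\"orlund sums \cite{Fort} and on the $q$-calculus \cite{Bang}, Malinowska and
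Torres \cite{MT} founded a calculus of variations on these two operations. Their
central result \cite[Theorem~3.2]{MT} is the Euler--Lagrange equation. The
theory was later extended to higher-order problems \cite{BMT}, free endpoints
\cite{MM}, and other difference operators \cite{AMT,BM}; see also the book
\cite{book}.

The proof in \cite{MT} has four parts: a lemma on differentiation under the
integral sign, which needs a uniformity hypothesis; a formula for the first
variation; integration by parts; and a fundamental lemma, proved by cases. The
proofs in \cite{MM,AMT} follow the same route, and \cite{BMT} adds a lemma of
du~Bois-Reymond type. The integration by parts presupposes that $\partial_3f$,
the derivative of the Lagrangian in its last argument, is differentiable at
$\omega_0$ along the extremizer. In \cite{BMT,MM} this is made a hypothesis.

In this note we remove all four parts. If the extremizer is changed at a single
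point, then only two terms of the functional move, and Fermat's rule gives the
equation away from $\omega_0$. Summing this equation along an orbit of $\sigma$
shows that the difference quotient of $\partial_3f$ at $\omega_0$ is an average
of values of $\partial_2f$. This gives the equation at $\omega_0$, including the
existence of the derivative in it. The uniformity hypothesis is not needed.

Both devices are old. Varying one ordinate is Euler's method \cite{Euler} (see
\cite{Fraser}), and it is familiar in discrete variational problems (cf.\
\cite[Chap.~8]{KP}). One-point test functions already occur in
\cite{MT,BMT,AMT}, inside the proofs of the fundamental lemmas. The average is
the one behind the fundamental theorem of Hahn's calculus \cite{Aldwoah,Annaby}.
Our contribution is to apply the one-point variation to the functional itself,
and to observe that no other variation is then required.

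Two qualifications of \cite[Theorem~3.2]{MT} are unavoidable. First, the theorem
is false when one endpoint is an iterate of the other under $\sigma$. In that
case we prove the equation on a finite set, and show that it can fail at all
other points. Second, the continuity hypothesis is printed in \cite{MT} with the
argument $y(t)$, although the functional contains $y(qt+\omega)$. We use the
latter argument, as in \cite{MM}. For completeness, we show that the printed
hypotheses imply ours when $\omega_0$ is not an endpoint. When $\omega_0$ is an
endpoint, they do not suffice for the equation at $\omega_0$. Thus the theorem
is proved here, under either reading, except in the cases for which we give
counterexamples.

The note is arranged as follows. Sect.~\ref{sec:prel} fixes the notation. The
main result (Theorem~\ref{thm:EL}) and its entire proof are in
Sect.~\ref{ssec:EL}. The isoperimetric problem is considered in
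Sect.~\ref{ssec:iso}, and the hypotheses are compared with those of \cite{MT} in
Sect.~\ref{ssec:hyp}. The two counterexamples are in Sect.~\ref{ssec:ex}, and
Sect.~\ref{sec:conc} concludes.

% ---------------------------------------------------

\section{Preliminaries}
\label{sec:prel}

Fix $q\in\,]0,1[$, $\omega>0$ and real numbers $a<b$, and write
\[
\sigma(t):=qt+\omega,\qquad \omega_0:=\frac{\omega}{1-q},\qquad
\mu(t):=\sigma(t)-t=(1-q)(\omega_0-t).
\]
The map $\sigma$ is injective, and its iterates satisfy
\begin{equation}
\label{eq:iter}
\sigma^k(t)-\omega_0=q^k(t-\omega_0),\qquad \mu(\sigma^k(t))=q^k\mu(t).
\end{equation}
As in \cite{MT}, functions are defined on the $q,\omega$-interval
\[
T=[a,b]_{q,\omega}:=\{\sigma^k(a):k\ge0\}\cup\{\sigma^k(b):k\ge0\}
\cup\{\omega_0\}.
\]
Its only accumulation point is $\omega_0$. Limits and derivatives at $\omega_0$
are taken along $T$.

\begin{defin}[\cite{Hahn,Aldwoah,Annaby}]
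For $F:T\to\mathbb{R}$, the Hahn derivative is
\[
\Dq F(t):=\frac{F(\sigma(t))-F(t)}{\mu(t)}\quad(t\ne\omega_0),\qquad
\Dq F(\omega_0):=F'(\omega_0),
\]
the latter when it exists. The Jackson--N\"orlund integral is
\begin{equation}
\label{eq:int}
\int_a^bF(t)\,d_{q,\omega}t
:=\sum_{k=0}^\infty\mu(\sigma^k(a))F(\sigma^k(a))
-\sum_{k=0}^\infty\mu(\sigma^k(b))F(\sigma^k(b)),
\end{equation}
when both series converge.
\end{defin}

\begin{defin}
The endpoints are \emph{linked} if $\{a,b\}=\{c,\sigma^m(c)\}$ for some $c$ and
some $m\ge1$, and \emph{separated} otherwise. We put
\[
T^\circ:=
\begin{cases}
T\setminus\{\omega_0\}, & \text{if the endpoints are separated},\\
\{\sigma^k(c):0\le k\le m-2\}, & \text{if they are linked}.
\end{cases}
\]
\end{defin}

The endpoints are always separated if $a\le\omega_0\le b$. Since $\sigma$ is
injective, separated endpoints have disjoint orbits. For linked endpoints, the
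points $c,\ldots,\sigma^{m-1}(c)$ lie only in the orbit of $c$. Hence, in both
cases:
\begin{itemize}
\item[$(*)$] if $t\in T^\circ$, then $\sigma(t)\notin\{a,b,\omega_0\}$, and the
points $t$ and $\sigma(t)$ occur once each in one of the series in
\eqref{eq:int}, and do not occur in the other.
\end{itemize}

% ---------------------------------------------------

\section{Main Results}
\label{sec:main}

Let $\mathbb{E}$ be the space of functions $y:T\to\mathbb{R}$, differentiable at
$\omega_0$, for which $\Dq y$ is bounded and is continuous at $\omega_0$. Its
norm is $\|y\|_1=\sup_T|y|+\sup_T|\Dq y|$.

\subsection{The Euler--Lagrange Equation}
\label{ssec:EL}

Let $f:T\times\mathbb{R}^2\to\mathbb{R}$ be such that $f(t,\cdot,\cdot)$ is of
class $C^1$ for each $t\in T$. The problem is to minimize or maximize
\begin{equation}
\label{eq:P}
\LL[y]=\int_a^bf\bigl(t,y(\sigma(t)),\Dq y(t)\bigr)\,d_{q,\omega}t,
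\qquad y\in\mathbb{E},\quad y(a)=\alpha,\quad y(b)=\beta.
\end{equation}
We call $y\in\mathbb{E}$ \emph{admissible} if it meets the two boundary
conditions. A \emph{local extremizer} is a local minimizer or maximizer of
$\LL$, with respect to $\|\cdot\|_1$, among the admissible functions for which
the integral exists.

\begin{thm}[The Hahn quantum Euler--Lagrange equation]
\label{thm:EL}
Let $\tilde y$ be a local extremizer for problem \eqref{eq:P}, and put
\[
Q(t):=\partial_2f\bigl(t,\tilde y(\sigma(t)),\Dq\tilde y(t)\bigr),\qquad
P(t):=\partial_3f\bigl(t,\tilde y(\sigma(t)),\Dq\tilde y(t)\bigr).
\]
Then
\begin{equation}
\label{eq:EL}
\Dq P(t)=Q(t)
\end{equation}
for all $t\in T^\circ$. If the endpoints are separated and $P$, $Q$ are
continuous at $\omega_0$, then $P$ is differentiable at $\omega_0$ and
\eqref{eq:EL} holds for all $t\in[a,b]_{q,\omega}$.
\end{thm}

\begin{proof}
\emph{Step 1.} Fix $t\in T^\circ$ and put $s=\sigma(t)$. Let $h_t$ be equal to
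$1$ at $s$ and to $0$ elsewhere. It vanishes at $a$, at $b$, and near
$\omega_0$, so $\tilde y+\varepsilon h_t$ is admissible. Replacing $\tilde y$ by
this function changes the integrand only at $t$ and $s$. By $(*)$, up to a sign
and an additive constant, $\LL[\tilde y+\varepsilon h_t]$ equals
\[
\mu(t)\,f\Bigl(t,\tilde y(s)+\varepsilon,
\Dq\tilde y(t)+\frac{\varepsilon}{\mu(t)}\Bigr)
+\mu(s)\,f\Bigl(s,\tilde y(\sigma(s)),
\Dq\tilde y(s)-\frac{\varepsilon}{\mu(s)}\Bigr).
\]
Its derivative at $\varepsilon=0$ is
\begin{equation}
\label{eq:der}
\mu(t)Q(t)+P(t)-P(s)=\mu(t)\bigl(Q(t)-\Dq P(t)\bigr).
\end{equation}
By Fermat's rule this is zero, which proves \eqref{eq:EL} on $T^\circ$.

\emph{Step 2.} Under the additional assumptions,
$T^\circ=T\setminus\{\omega_0\}$. For $t$ in this set, Step~1 and
\eqref{eq:iter} give
$P(\sigma^{k+1}(t))-P(\sigma^k(t))=q^k\mu(t)Q(\sigma^k(t))$. Sum over $k\ge0$,
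using the continuity of $P$ at $\omega_0$, and divide by $\omega_0-t$:
\[
\frac{P(\omega_0)-P(t)}{\omega_0-t}
=\sum_{k=0}^\infty(1-q)q^k\,Q(\sigma^k(t)).
\]
The weights $(1-q)q^k$ are positive and add up to $1$, and every $\sigma^k(t)$
lies within $|t-\omega_0|$ of $\omega_0$. As $Q$ is continuous at $\omega_0$,
the right-hand side tends to $Q(\omega_0)$ when $t\to\omega_0$. Hence
$P'(\omega_0)$ exists and equals $Q(\omega_0)$.
\end{proof}

\begin{rem}
For linked endpoints, \eqref{eq:int} is a finite sum, and Theorem~\ref{thm:EL}
is the usual discrete Euler--Lagrange equation (cf.\ \cite{KP,Bohner}).
Example~\ref{ex:linked} shows that the set $T^\circ$ cannot then be enlarged.
\end{rem}

% ---------------------------------------------------

\subsection{The Isoperimetric Problem}
\label{ssec:iso}

Let $g(t,\cdot,\cdot)$ also be of class $C^1$ for each $t\in T$, and add to
\eqref{eq:P} the constraint
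\begin{equation}
\label{eq:K}
\KK[y]=\int_a^bg\bigl(t,y(\sigma(t)),\Dq y(t)\bigr)\,d_{q,\omega}t=\kappa.
\end{equation}
We write $P_F$, $Q_F$ for the functions $P$, $Q$ formed along $\tilde y$ with a
Lagrangian $F$. The next result corresponds to
\cite[Theorems~3.3 and~3.4]{MT}. Its proof is the classical inverse function
argument for the multiplier rule, applied to the variations $h_t$.

\begin{thm}
\label{thm:iso}
Let $\tilde y$ be a local extremizer for \eqref{eq:P} subject to \eqref{eq:K}.
There is $(\lambda_0,\lambda)\ne(0,0)$ such that $F=\lambda_0f-\lambda g$
satisfies $\Dq P_F=Q_F$ on $T^\circ$. If the endpoints are separated and $P_f$,
$Q_f$, $P_g$, $Q_g$ are continuous at $\omega_0$, then the equation holds on
$T$. In either case one can take $\lambda_0=1$, unless $\Dq P_g=Q_g$ on the set
in question.
\end{thm}

\begin{proof}
For $t,t'\in T^\circ$, the map
$(\varepsilon,\varepsilon')\mapsto
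(\LL,\KK)[\tilde y+\varepsilon h_t+\varepsilon'h_{t'}]$
is of class $C^1$, since only finitely many terms vary. By \eqref{eq:der}, the
columns of its Jacobian matrix at the origin are $\pm\mu(t)w(t)$ and
$\pm\mu(t')w(t')$, where $w=(Q_f-\Dq P_f,\;Q_g-\Dq P_g)$. If they were
independent, then the inverse function theorem would give admissible functions
arbitrarily near $\tilde y$, with $\KK=\kappa$, and with $\LL$ on either side of
$\LL[\tilde y]$. So all the vectors $w(t)$, $t\in T^\circ$, lie on one line
through the origin. Choose $(\lambda_0,-\lambda)\neq(0,0)$ orthogonal to this
line. This proves the first claim, and Step~2 above, applied to $P_F$ and $Q_F$,
proves the second. Finally, $\lambda_0=0$ forces $\Dq P_g=Q_g$, and otherwise we
may divide by $\lambda_0$.
\end{proof}

% ---------------------------------------------------

\subsection{Comparison of the Hypotheses}
\label{ssec:hyp}

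Nothing in this section is used in the proofs above. Besides the $C^1$ condition
and the existence of certain integrals, the standing assumptions in \cite{MT}
are the following. They concern every admissible $y$ and every $h\in\mathbb{E}$
with $h(a)=h(b)=0$.
\begin{itemize}
\item[(A)] The functions $f$, $\partial_2f$, $\partial_3f$, evaluated at
$(t,y(t),\Dq y(t))$, are continuous at $t=\omega_0$.
\item[(B)] The function
$\Phi(t,\varepsilon):=f\bigl(t,(y+\varepsilon h)(\sigma(t)),
\Dq(y+\varepsilon h)(t)\bigr)$
is differentiable in $\varepsilon$ at $0$, uniformly in $t\in T$.
\end{itemize}
The natural reading of (A) has $y(\sigma(t))$ in place of $y(t)$, and this is
how the corresponding hypotheses are written in \cite{MM}. With that reading,
(A) contains the continuity assumption of Theorem~\ref{thm:EL}, and (B) is
superfluous. The literal reading is handled by the next proposition and by
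Example~\ref{ex:literal}.

\begin{prop}
\label{prop:literal}
Assume {\rm(A)} literally, assume {\rm(B)}, and let $\omega_0\notin\{a,b\}$.
Then the functions $P$ and $Q$, formed along any admissible $y$, are continuous
at $\omega_0$.
\end{prop}

\begin{proof}
Throughout, $t$ is close to $\omega_0$. First let $h=1$ on $T\setminus\{a,b\}$
and $h(a)=h(b)=0$. Then
\[
\Phi(t,\varepsilon)=f\bigl(t,y(\sigma(t))+\varepsilon,\Dq y(t)\bigr)
=\Phi(t,0)+\varepsilon Q(t)+r(t,\varepsilon),
\]
where $r(t,\varepsilon)=o(\varepsilon)$ uniformly in $t$, by (B). Put
$\eta(t)=y(t)-y(\sigma(t))$, which tends to $\eta(\omega_0)=0$. For each
$\varepsilon$, the function $t\mapsto\Phi(t,\varepsilon+\eta(t))$ is continuous
at $\omega_0$, by (A) applied to $y+\varepsilon h$. Given $\gamma>0$, choose
$\delta>0$ such that $|r(t,\varepsilon)|\le\gamma|\varepsilon|$ for
$|\varepsilon|\le2\delta$. Whenever $|\eta(t)|\le\delta$,
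\[
\left|\frac{\Phi(t,\delta+\eta(t))-\Phi(t,\eta(t))}{\delta}-Q(t)\right|
\le3\gamma.
\]
The quotient is continuous at $\omega_0$ and $\gamma$ is arbitrary, so $Q$ is
continuous at $\omega_0$. Consequently,
\[
f\bigl(t,y(\sigma(t)),\Dq y(t)\bigr)=\Phi(t,0)
=\Phi(t,\eta(t))-\eta(t)Q(t)-r(t,\eta(t))
\]
is continuous at $\omega_0$, and this holds for every admissible $y$.

Now let $h(t)=t-\omega_0$ on $T\setminus\{a,b\}$ and $h(a)=h(b)=0$. By what was
just proved, each $\Phi(\cdot,\varepsilon)$ is continuous at $\omega_0$. By (B),
so is the uniform limit of the difference quotients in $\varepsilon$, which is
$q(t-\omega_0)Q(t)+P(t)$. Hence $P$ is continuous at $\omega_0$.
\end{proof}

% ---------------------------------------------------

\subsection{Illustrative Examples}
\label{ssec:ex}

Two examples show that the restrictions made above cannot be dropped.

\begin{ex}
\label{ex:linked}
Let $\{a,b\}=\{c,\sigma^m(c)\}$, let $\chi$ be the indicator function of
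$T\setminus T^\circ$, and take $f(t,u,v)=\chi(t)u$. Since $\chi=1$ near
$\omega_0$, all assumptions of \cite{MT} hold, under either reading. After
cancellation in \eqref{eq:int},
\[
\LL[y]=\pm\mu(\sigma^{m-1}(c))\,y(\sigma^m(c)),
\]
which is fixed by the boundary conditions. Every admissible function is
therefore a minimizer. But $P=0$ and $Q=\chi$, so \eqref{eq:EL} fails at every
point of $T\setminus T^\circ$. The simplest instance is $q=\omega=1/2$, $a=0$,
$b=1/2$, $f=u$, where $\LL[y]=\beta/2$ and \eqref{eq:EL} reads $0=1$. The
function $\chi$ also contradicts the fundamental lemma \cite[Lemma~3.1]{MT} for
linked endpoints. A related difficulty on finite time scales was pointed out in
\cite{FT}.
\end{ex}

\begin{ex}
\label{ex:literal}
Let $q=\omega=1/2$, $a=\omega_0=1$, $b=2$, $\alpha=0$ and $\beta=1$. Write
$x=t-1$, and define
\[
f(t,u,v)=2u+\frac{(u-xv)^2}{x}\quad(t\ne1),\qquad f(1,u,v)=2u.
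\]
For admissible $y$ we have $R(t):=y(t)/x-\Dq y(t)\to0$ as $t\to1$. At
$(t,y(t),\Dq y(t))$, the values of $f$, $\partial_2f$, $\partial_3f$ are
$2y+xR^2$, $2+2R$, $-2xR$, so (A) holds literally. Condition (B) holds and all
integrals exist, because $\Phi(t,\varepsilon)$ is a quadratic polynomial in
$\varepsilon$ with bounded coefficients.

Take $\tilde y(t)=x$. Then $P(t)=x$ on $T$, while $Q(t)=1$ for $t\ne1$ and
$Q(1)=2$. For $h\in\mathbb{E}$ with $h(1)=h(2)=0$, expanding the square gives
\[
\LL[\tilde y+h]-\LL[\tilde y]
=\int_1^2\left[\Dq(xh)(t)
+\frac{\bigl(h(\sigma(t))-x\Dq h(t)\bigr)^2}{x}\right]d_{q,\omega}t\ge0.
\]
Indeed, the first term telescopes to zero, and the integral is a sum over the
points $1+2^{-k}$ with positive weights. So $\tilde y$ is a global minimizer,
and yet $\Dq P(1)=1\ne2=Q(1)$. When $\omega_0$ is an endpoint, the literal
hypotheses therefore give \eqref{eq:EL} on $T\setminus\{\omega_0\}$, by
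Theorem~\ref{thm:EL}, but not always at $\omega_0$.
\end{ex}

% ---------------------------------------------------

\section{Conclusion}
\label{sec:conc}

On $T^\circ$, the Hahn quantum Euler--Lagrange equation says that a sum of two
terms is stationary in one real variable. No regularity in $t$ is needed there.
For separated endpoints, the equation at the one remaining point $\omega_0$
follows from the equation at the other points, provided $P$ and $Q$ are
continuous at $\omega_0$. In particular, the differentiability of $P$ at
$\omega_0$ along the $q,\omega$-interval is a consequence of optimality, and
need not be assumed.

% ---------------------------------------------------

\end{document}
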